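# A GROWTH TRICHOTOMY FOR REGULAR SPLITTING METHODS FOR THE LINEAR COMPLEMENTARITY PROBLEM OF A QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pang's basic iterative method for the optimality conditions of a quadratic program which need not be convex or bounded below. Assuming only a regular splitting, a feasible start and solvable subproblems, we show that the primal iterates either converge geometrically to a Karush-Kuhn-Tucker point, or grow exactly linearly, or grow at least exponentially. Next, we examine linear growth under a fixed splitting. The first $k$ iterates then follow a polygonal path with $O((\log k)^N)$ edges, where $N$ is the order of the problem, and they approach a half-line if the splitting is symmetric. Finally, we show by examples that the exponent must grow linearly with $N$.

**Key Words.** Linear complementarity problem, regular splittings, indefinite quadratic programs, convergence, unbounded iterates.

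## 1. INTRODUCTION

Splitting methods, such as projected successive overrelaxation (SOR), are standard tools for large linear complementarity problems. Their theory is most complete when the problem expresses the optimality conditions of a quadratic program, because the objective function $f$ then decreases along the iterates. The known results may be divided into (i) those which give hypotheses for convergence and (ii) those which describe the iterates when convergence fails.

A central result of the first kind is Theorem 1 of Pang [13], which extends work of Mangasarian [12]. For a regular splitting, it asserts that all accumulation points are solutions. It also asserts that the iterates are bounded if the Hessian is copositive-plus and two systems of strict inequalities are consistent. Convergence of the whole sequence was later proved for solvable symmetric positive semi-definite problems by Luo and Tseng [10] and by De Pierro and Iusem [4]. The strongest result known to us, and the closest to this paper, is that of Luo and Tseng [11]. They allow any symmetric Hessian and obtain geometric convergence of the primal iterates, provided that $f$ is bounded below on the feasible polyhedron. The same proviso appears in recent work on a continuous-time analogue [14].

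The results of the second kind known to us rest on linearity or nonexpansiveness. For semi-definite linear equations, the iterates are a convergent sequence plus a linear drift; see Keller [8] and Dax [3]. Kohlberg [9] proved that nonexpansive piecewise linear maps have invariant half-lines. Convergence to a half-line has been established for a primal-dual method applied to linear programs [1] and to convex quadratic programs [7]. For an indefinite complementarity problem, the iteration is in general neither linear nor nonexpansive.

Our aim is to delete the boundedness hypotheses of Pang's theorem, without putting any other in their place, and to determine what can then happen. We find exactly three types of behavior: geometric convergence, linear growth, and growth which is at least exponential. Rates such as $\log k$, $\sqrt k$ or $k^2$ are impossible. In the convergent case, the length of the whole path is at most an affine function of the norm of the initial vector.

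For a fixed splitting, we then describe the sequences of linear growth. They move with finitely many limiting velocities and switch among them only a polylogarithmic number of times. If the splitting is symmetric, the switching stops. Otherwise it may continue forever, even for projected SOR with a copositive matrix.

The paper is arranged as follows. Section 2 recalls the algorithm. Section 3 establishes the trichotomy, and Section 4 treats linear growth. Section 5 contains the examples, and Section 6 lists some questions left open.

## 2. THE BASIC ALGORITHM

The linear complementarity problem $(q,M)$ asks for $z\ge0$ with $q+Mz\ge0$ and $z^T(q+Mz)=0$. We consider

$$M=\begin{pmatrix}A&G^T\\-G&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\ b\end{pmatrix},\qquad z=\begin{pmatrix}x\\ y\end{pmatrix},$$

where $A$ is an arbitrary symmetric $n$ by $n$ matrix and $G$ is $m$ by $n$, possibly with $m=0$. Put $N=n+m$. The problem consists of the Karush-Kuhn-Tucker conditions for minimizing

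$$f(x)=c^Tx+\tfrac12x^TAx\quad\text{over}\quad P=\{x\ge0: Gx\le b\}.$$

**Basic Algorithm.** Given $x^k$, let $(x^{k+1},y^{k+1})$ be any solution $(x,y)$ of

$$\begin{aligned}&u=c+Ax^k+B_k(x-x^k)+G^Ty\ge0,&&x\ge E_kx^k,&&u^T(x-E_kx^k)=0,\\ &b-Gx\ge0,&&y\ge0,&&y^T(b-Gx)=0.\end{aligned}\tag{1}$$

Write $V_k=B_k+B_k^T-A$. The following conditions are assumed throughout.

(2.1) There are constants $\gamma>0$, $\Gamma$ and $\theta<1$ such that $\frac12s^TV_ks\ge\gamma\|s\|^2$ for all $s$, $\|B_k\|\le\Gamma$, and $E_k$ is diagonal with entries in $[0,\theta]$.

(2.2) The vector $x^0$ lies in $P$, and each subproblem (1) which arises has a solution.

The definiteness of $V_k$ is what is meant by a *regular* splitting. The splitting is *fixed* if $B_k=B$ and $E_k=E$ for all $k$; we then write $V$ for $V_k$. For a fixed splitting, our assumptions are, after a permutation, conditions (3.1)–(3.3) of [13] together with the condition imposed there on the initial vector. As shown in [13], they cover Mangasarian's scheme and the block method of Cea and Glowinski [2].

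It is convenient to treat all constraints alike. Let $\sigma(x)=(x,\,b-Gx)=Dx+\sigma(0)$ be the vector of the $N$ slacks, and let $D_i$ be the $i$-th row of $D$. Let $\lambda^k=(u,y)$ be obtained from (1), and define

$$s^k=x^{k+1}-x^k,\qquad \alpha_k=\{i:\lambda_i^k>0\},\qquad \ell_k(x)=(\lambda^k)^T\sigma(x).$$

All iterates lie in $P$. The affine function $\ell_k$ is nonnegative on $P$, and its gradient is

$$p^k=D^T\lambda^k=c+Ax^k+B_ks^k.\tag{2}$$

For $i\in\alpha_k$, complementarity gives

$$\sigma_i(x^{k+1})\le\theta\sigma_i(x^k),\quad\text{and hence}\quad 0\le(1-\theta)\sigma_i(x^k)\le-D_is^k.\tag{3}$$

Put $\Delta_k=f(x^k)-f(x^{k+1})$. Expanding $f$ and using (2) and (3), we obtain the descent relation of [12, 13] in the form

$$\Delta_k=\tfrac12(s^k)^TV_ks^k+\eta_k,\qquad \eta_k=\ell_k(x^k)-\ell_k(x^{k+1})\ge(1-\theta)\ell_k(x^k)\ge0.\tag{4}$$

We shall also use Hoffman's theorem [6]: the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant, depending only on the coefficient matrix, times the largest violation. In particular, for any finite family of polyhedral cones $\mathcal K_i$ there is a constant $C$ with

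$$\operatorname{dist}(z,\textstyle\bigcap_i\mathcal K_i)\le C\max_i\operatorname{dist}(z,\mathcal K_i)\quad\text{for all }z.\tag{5}$$

## 3. THE THREE TYPES OF SEQUENCES

In this section we prove the main theorem. Being a nonempty polyhedron in the orthant, $P$ has vertices. Define

$$\varphi(p)=\min\{p^Tv: v\text{ a vertex of }P\},\qquad g(x)=c^Tx+\varphi(Ax).$$

Both functions are Lipschitz continuous and positively homogeneous. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Theorem 1.** Let $A$ be symmetric and let (2.1) and (2.2) hold. There is a number $\rho\in(0,1)$, depending only on $A,G,\gamma,\Gamma,\theta$, such that the sequence generated is of exactly one of the following types.

(I) The sequence $\{x^k\}$ has a limit $x^*$, the set $Y=\{y:(x^*,y)\text{ solves }(q,M)\}$ is nonempty, and
$$\|x^k-x^*\|+\operatorname{dist}(y^k,Y)=O(\rho^k).$$

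(II) We have $\|s^k\|\asymp1$, $\|x^k\|\asymp k$ and $-f(x^k)\asymp k$, and $f(x^k)-g(x^k)$ is bounded. Every accumulation point $w$ of $\{x^k/k\}$ is a recession direction of $P$ with $w^TAw=0$ and $g(w)<0$.

(III) We have $\liminf\rho^k\|x^k\|>0$ and $-(x^k)^TAx^k\asymp\|x^k\|^2$.

Moreover, there is a constant $C$, depending only on $q,M,\gamma,\Gamma,\theta$, such that every sequence of type (I) satisfies, for $0<\varepsilon<1$,

$$\sum_k\|s^k\|\le C(1+\|x^0\|),\qquad \#\{k:\|s^k\|>\varepsilon\}\le C\Big(1+\|x^0\|+\log\frac1\varepsilon\Big).\tag{6}$$

Some comments should precede the proof. First, Theorem 1 of [13] is a special case. If there is an accumulation point, the type is (I) and that point is a solution. Now let $A$ be copositive-plus; that is, $w\ge0$ implies $w^TAw\ge0$, with equality only if $Aw=0$. Suppose also that $c+Av\ge0$ for some $v$. Type (III) is impossible. In type (II) we would have $Aw=0$, so that $g(w)=(c+Av)^Tw\ge0$, a contradiction. Thus the type is (I), although no strict inequality has been assumed. The Slater condition of [13] serves only to make $Y$, and hence $\{y^k\}$, bounded.

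Second, a lower bound on $f$ excludes (II) and (III), which gives the conclusion of [11] in the present setting. For a fixed splitting with $E=0$, the argument of [11] already shows that the iterates converge unless $f(x^k)\to-\infty$, and our treatment of type (I) follows its idea. What is new is the classification of the remaining sequences and the global estimates (6). For instance, either of the conditions $\liminf\|x^k\|/k=0$ and $\limsup f(x^k)/k\ge0$ now suffices for geometric convergence.

Third, all three types occur with $n=1$, $m=0$, $B=1$ and $E=0$: take $(A,c)=(0,1)$, $(0,-1)$ and $(-1,-1)$. The first choice shows that the terms $\|x^0\|$ in (6) are needed, and $(A,c)=(\frac12,0)$ does the same for the logarithm.

The proof uses two lemmas. Part (b) of the first is the familiar Łojasiewicz inequality for a quadratic function. It takes the place of the error bound in [11].

**Lemma 1.** Fix $c'\in R^n$. For $x\in R^n$ and $\lambda\in R^N$, put

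$$\mathcal L=c'^Tx+\tfrac12x^TAx-\lambda^T\sigma(x),\qquad r^2=\|c'+Ax-D^T\lambda\|^2+\sum_{i:\lambda_i\ne0}\sigma_i(x)^2 .$$

There is a constant $\kappa_0$ depending only on $A$ and $G$, and there are constants $C,\delta_0>0$ and a finite nonempty set $\Phi\subset R$ depending also on $c'$ and $b$, such that

(a) $|\mathcal L-c'^Tx+\lambda^T\sigma(0)|\le\kappa_0r^2+C$;

(b) $\operatorname{dist}(\mathcal L,\Phi)\le\kappa_0r^2$ whenever $r\le\delta_0$.

**Proof.** It suffices to treat each of the finitely many supports $\alpha$ of $\lambda$. With $z=(x,\lambda_\alpha)$ we have $\mathcal L=a^Tz+\frac12z^TQz$ and $r=\|a+Qz\|$, where

$$Q=\begin{pmatrix}A&-D_\alpha^T\\-D_\alpha&0\end{pmatrix},\qquad a=\begin{pmatrix}c'\\-\sigma_\alpha(0)\end{pmatrix}.$$

Since $Q$ is symmetric, $|z^TQz|\le\|Q^+\|\,\|Qz\|^2$ for all $z$, where $Q^+$ is the pseudo-inverse. As $\|Qz\|\le r+\|a\|$, this gives (a).

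If $a$ is not in the range of $Q$, then $r$ is bounded away from zero, and (b) is vacuous for small $\delta_0$. If $a=-Q\bar z$, then $\mathcal L(z)-\mathcal L(\bar z)=\frac12(z-\bar z)^TQ(z-\bar z)$. The same inequality gives (b) once $\mathcal L(\bar z)$ is included in $\Phi$. ∎

**Lemma 2.** Let $\{F_k\}$ be a finite or infinite nonincreasing sequence, and put $\Delta'_k=F_k-F_{k+1}$. Suppose that for some $\delta>0$, $\kappa>1$ and finite nonempty set $\Phi$,

$$\Delta'_k\le\delta\quad\text{implies}\quad\operatorname{dist}(F_k,\Phi)\le\kappa\Delta'_k.\tag{7}$$

(a) For $0<t\le\delta$, at most $(4\kappa+1)|\Phi|$ indices satisfy $t/2<\Delta_k'\le t$. Hence the sum of $\sqrt{\Delta'_k}$ over the indices with $\Delta'_k\le\delta$ is bounded in terms of $\delta$, $\kappa$ and $|\Phi|$.

(b) If the sequence is infinite, then either $\Delta'_k>\delta$ for all large $k$, or $F_k$ tends to a point of $\Phi$ and $\Delta'_k=O((1-1/\kappa)^k)$.

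**Proof.** For the indices in (a), the values $F_k$ lie within $\kappa t$ of $\Phi$ and are more than $t/2$ apart. This gives the count. Taking $t=\delta,\delta/2,\dots$ bounds the sum.

If $\Delta'_k\le\delta$ infinitely often, then $\{F_k\}$ is bounded below by (7). So $\Delta'_k\to0$, and the limit $F^*$ belongs to $\Phi$. For large $k$, (7) reads $F_k-F^*\le\kappa\Delta'_k$, that is, $F_{k+1}-F^*\le(1-1/\kappa)(F_k-F^*)$. This proves (b). ∎

**Proof of Theorem 1.** The idea is to monitor a second function besides $f$, namely

$$h(x)=f(x)-g(x)=\tfrac12x^TAx-\varphi(Ax).$$

Write $h_k=h(x^k)$. In this proof, $C$ denotes various constants depending only on $q,M,\gamma,\Gamma,\theta$.

Apply Lemma 1 with $c'=c$ at $(x^k,\lambda^k)$. By (2)–(4),

$$r^2\le\kappa_1\|s^k\|^2\le\frac{\kappa_1}{\gamma}\Delta_k,\qquad 0\le f(x^k)-\mathcal L=\ell_k(x^k)\le\frac{\Delta_k}{1-\theta},\tag{8}$$

where $\kappa_1$ depends only on $G,\Gamma,\theta$. The function $\ell_k$ attains its minimum over $P$ at a vertex, so $0\le\ell_k(0)+\varphi(p^k)\le\ell_k(x^k)$. Therefore, by (2),

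$$|\ell_k(0)+\varphi(Ax^k)|\le\ell_k(x^k)+C(1+\|s^k\|).\tag{9}$$

Now

$$h_k=[f(x^k)-\mathcal L]+[\mathcal L-c^Tx^k+\ell_k(0)]-[\ell_k(0)+\varphi(Ax^k)].$$

By (4), any fixed multiple of $\|s^k\|$ is at most $\frac12\Delta_k+C$. Lemma 1, (8) and (9) thus yield a constant $\kappa>1$, depending only on $A,G,\gamma,\Gamma,\theta$, such that

$$|h_k|\le\kappa\Delta_k+C,$$

and such that $F_k=f(x^k)$ satisfies (7), with $\delta$ and $\Phi$ independent of the sequence. On the other hand, $g$ is Lipschitz continuous, so $|g(x^k)-g(x^{k+1})|\le\frac12\Delta_k+C$. Hence

$$\gamma\|s^k\|^2\le\Delta_k\le2(h_k-h_{k+1})+C.\tag{10}$$

Combining the last two displays, we get $|h_k|\le2\kappa(h_k-h_{k+1})+H$, with $H>0$ independent of the sequence. Put $\rho^2=2\kappa/(2\kappa+1)$. Since $|h_k|\ge\pm h_k$, we have for every $k$

$$h_{k+1}+H\le\rho^{-2}(h_k+H),\qquad h_{k+1}-H\le\Big(1-\frac1{2\kappa}\Big)(h_k-H).\tag{11}$$

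Suppose first that $h_j<-H$ for some $j$. By (11), the numbers $a_k=-(h_k+H)$ satisfy $a_{k+1}\ge\rho^{-2}a_k>0$ for $k\ge j$. By (10), $\|s^k\|=O(\sqrt{a_{k+1}})$. Summing a geometric series gives $\|x^k\|=O(\sqrt{a_k})$. The definition of $h$ then shows that

$$-\tfrac12(x^k)^TAx^k=a_k+O(\sqrt{a_k}).$$

Hence $\|x^k\|^2\asymp a_k\asymp-(x^k)^TAx^k$, and the type is (III).

Suppose from now on that $h_k\ge-H$ for all $k$. Put $X=1+\|x^0\|$, so that $|h_0|\le CX^2$. Since $1-1/(2\kappa)\le\rho^2$, (11) and (10) give

$$|h_k|+\Delta_k\le C(1+\rho^{2k}X^2),\qquad \|s^k\|\le C(1+\rho^kX).\tag{12}$$

Lemma 2(b) leaves two possibilities.

In the first, $\Delta_k>\delta$ for all large $k$. Then (12) gives $-f(x^k)\asymp k$, $-g(x^k)\asymp k$ and $\|x^k\|=O(k)$. As $|g(x)|\le C\|x\|$, we have $\|x^k\|\asymp k$. If $s^k$ tended to zero along a subsequence, then $f(x^k)$ would be bounded along it, by (8), (12) and Lemma 1(b). So $\|s^k\|\asymp1$. An accumulation point $w$ of $\{x^k/k\}$ is a recession direction because $x^k\in P$. Dividing $h_k$ by $k^2$ gives $w^TAw=0$, and dividing $g(x^k)$ by $k$ gives $g(w)<0$. The type is (II).

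In the second, $\Delta_k=O(\rho^{2k})$, so that $x^k=x^*+O(\rho^k)$ for some $x^*\in P$. By (2), $p^k=p^*+O(\rho^k)$, where $p^*=c+Ax^*$. Let $\alpha$ be a set which occurs infinitely often among the $\alpha_k$. By (3), $\sigma_\alpha(x^*)=0$. Since finitely generated cones are closed, the system

$$D^T\lambda=p^*,\qquad\lambda\ge0,\qquad\lambda_i=0\ \ (i\notin\alpha)$$

is consistent. Each solution $\lambda=(u,y)$ has $y\in Y$. By Hoffman's theorem, $\lambda^k$ is within $O(\rho^k)$ of a solution when $\alpha_k=\alpha$. For large $k$ every $\alpha_k$ is such a set, so the type is (I).

It remains to prove (6). Let $k_0$ be the first index with $\rho^{k_0}X\le1$. Then $k_0\le CX$, and the first $k_0$ steps have total length at most $CX$ by (12). Hence $f(x^{k_0})=g(x^{k_0})+h_{k_0}\le CX$. Since $\lim f(x^k)\in\Phi$, at most $CX$ indices $k\ge k_0$ have $\Delta_k>\delta$, and each of these has $\|s^k\|\le C$. For the indices with $\Delta_k\le\delta$, we use Lemma 2(a) and $\gamma\|s^k\|^2\le\Delta_k$. Their steps have total length at most $C$, and at most $C(1+\log(1/\varepsilon))$ of them are longer than $\varepsilon$. This establishes (6). ∎

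## 4. THE SEQUENCES OF LINEAR GROWTH

If $A$ is copositive, every divergent sequence $\{x^k\}$ is of type (II). We now describe this type for an arbitrary symmetric $A$. The amount of turning in the first $k$ steps is measured by

$$\operatorname{var}(k)=\sum_{j=1}^{k-1}\|s^j-s^{j-1}\|.$$

**Theorem 2.** Let (2.1) and (2.2) hold with a fixed splitting. There is a set $\mathcal D$ of at most $3^N$ vectors, determined by $q$, $M$ and $B$, such that every sequence of type (II) has the following properties.

(a) There is a constant $C$ such that, for every $k\ge2$, the set $\{0,\dots,k-1\}$ can be divided into at most $C(\log k)^N$ intervals, on each of which $\sum_j\|s^j-d\|\le C$ for some $d\in\mathcal D$. In particular, $\operatorname{var}(k)=O((\log k)^N)$.

(b) If $x^k/\|x^k\|$ converges, then $x^k=\bar x+kd+O(\rho_1^k)$ for some vector $\bar x$, some nonzero $d\in\mathcal D$ and some $\rho_1\in(0,1)$.

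(c) If $B$ is symmetric, then $x^k/\|x^k\|$ converges.

By (a), the first $k$ iterates stay within a fixed distance of a polygonal path with $O((\log k)^N)$ edges. Parts (b) and (c) give a half-line theorem like those of [1, 7], but without convexity or nonexpansiveness. They apply to the gradient projection, projected Jacobi and proximal point methods whenever (2.1) and (2.2) hold. No nondegeneracy is assumed.

The device of subtracting a drift to reach an auxiliary problem is known from the linear and convex cases; see [1, 3]. Here a given drift is valid only for a limited time, and we control the changes by induction on the number of constraints.

We first set up some notation. Fix a sequence of type (II) and a number $\tau\in(\theta,1)$. Constants may now depend on both. By (12), (4) and (3), the quantities $\|s^k\|$, $\ell_k(x^k)$ and $\max_{i\in\alpha_k}\sigma_i(x^k)$ are bounded. (A maximum over the empty set is zero.) We norm an affine function by the Euclidean norm of its coefficients, and we put

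$$\pi_w(x)=w^TAx-\varphi(Aw).$$

The map $w\mapsto\pi_w$ is Lipschitz continuous and positively homogeneous. By (2), (9) and the boundedness of $h_k$,

$$\ell_k=\pi_{x^k}+O(1),\qquad \ell_{k+1}-\ell_k=O(1),\qquad f(x^k)=c^Tx^k-\ell_k(0)+O(1).\tag{13}$$

Let $R$ and $J$ be disjoint subsets of $\{1,\dots,N\}$. An interval $W$ of nonnegative integers, with first element $k_0$, is an *$(R,J)$-interval with constant $K$* if

$$\alpha_k\cap R=\emptyset\quad\text{and}\quad\sigma_i(x^k)\le K\tau^{k-k_0}\qquad(k\in W,\ i\in J).$$

Thus the constraints in $R$ play no role on $W$, and those in $J$ are nearly binding. Subintervals inherit the property with the same constant. We denote by $\mathcal S_J$ the linear span of the functions $\sigma_i$, $i\in J$.

Call $J$ *consistent* if $\sigma_J(\hat x)=0$ for some $\hat x\in R^n$. If $J$ is not consistent, then $\|\sigma_J\|$ is bounded away from zero, so the length of $W$ is bounded in terms of $K$. If $J$ is consistent, fix $\hat x$ and consider the subspace

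$$L=\{w: D_iw=0\ (i\notin R),\ \ Aw\in\operatorname{span}\{D_i^T:i\in J\}\}.$$

For $w\in L$ we have $D_Jw=0$, so $w^TAw=0$ and $w^TBw=\frac12w^TVw$. Thus $B$ is positive definite on $L$, and there is a unique $d=d(R,J)\in L$ with

$$w^T(c+A\hat x+Bd)=0\quad\text{for all }w\in L.\tag{14}$$

Let $\mathcal D$ be the set of these vectors.

**Lemma 3.** Let $W$ be an $(R,J)$-interval with constant $K$, where $J$ is consistent, and let $d=d(R,J)$. There is a nonincreasing sequence $\{F_k: k\in W\}$ with the following properties. The constants and the set $\Phi$ may depend on $K$, but not on $W$.

(a) Its decrements satisfy (7) and $\Delta'_k\ge\gamma\|s^k-d\|^2$.

(b) $|F_k|\le C_1\big(1+\max_{i\notin R}\sigma_i(x^k)+\operatorname{dist}(\ell_k,\mathcal S_J)\big)$.

(c) There are $C_0,\varepsilon,K_1>0$ such that, if $j\in W$ and $|F_j|>C_0$, then $W'=W\cap[j,\,j+\varepsilon|F_j|]$ is an $(R',J')$-interval with constant $K_1$, for some pair with $|R'\cup J'|=|R\cup J|+1$.

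**Proof.** Write $Ad=D^T\mu$ with $\mu$ supported on $J$, and let $K'=(1+K\|\mu\|_1)/(1-\tau)$. Define

$$F_k=f(x^k)+(Bd)^Tx^k+K'\tau^{k-k_0}.$$

For $k\in W$ we have $D_id=0$ for all $i\in\alpha_k$, and so $d^Tp^k=0$. Subtracting (14) with $w=d$ gives $d^TB(s^k-d)=-\mu^T\sigma(x^k)$. Also $d^TAd=0$ and $d^TAs^k=\mu^TDs^k$. It follows that

$$\tfrac12(s^k-d)^TV(s^k-d)=\tfrac12(s^k)^TVs^k-(Bd)^Ts^k+\mu^T\sigma(x^{k+1}).$$

By (4) and the choice of $K'$, we obtain for $k,k+1\in W$

$$\Delta'_k\ge\gamma\|s^k-d\|^2+(1-\theta)\ell_k(x^k)+\tau^{k-k_0}.\tag{15}$$

Apply Lemma 1 with $c'=c+Bd$ at $(x^k,\lambda^k)$. We have $c'+Ax^k-p^k=-B(s^k-d)$. By (3), $(1-\theta)\sigma_i(x^k)\le-D_i(s^k-d)$ for $i\in\alpha_k$. So (15) bounds both $r^2$ and $F_k-\mathcal L=\ell_k(x^k)+K'\tau^{k-k_0}$ by multiples of $\Delta'_k$. Lemma 1(b) now gives (7), which proves (a).

For (b), consider the linear functional $\Lambda(w,\ell)=(c+Bd)^Tw-\ell(0)$, where $w$ is a vector and $\ell$ an affine function. Suppose that

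$$D_iw=0\ \ (i\notin R),\qquad\ell\in\mathcal S_J,\qquad\nabla\ell=Aw.$$

Then $w\in L$ and $\ell(\hat x)=0$, so $-\ell(0)=w^TA\hat x$, and $\Lambda(w,\ell)=0$ by (14). A linear functional which vanishes on the kernel of a linear map factors through that map. Hence, for all $w$ and $\ell$,

$$|\Lambda(w,\ell)|\le C\big(\max_{i\notin R}|D_iw|+\operatorname{dist}(\ell,\mathcal S_J)+\|\nabla\ell-Aw\|\big).$$

By (13), $F_k=\Lambda(x^k,\ell_k)+O(1)$ and $\nabla\ell_k-Ax^k=O(1)$. This proves (b).

For (c), let $t=|F_j|$. We take $C_0$ large and $\varepsilon$ small. By (b), one of two cases occurs.

In the first case, $\sigma_i(x^j)\ge t/(3C_1)$ for some $i\notin R$. If $C_0>3C_1K$, then $i\notin J$. Since the steps are bounded, $\sigma_i(x^k)\ge t/(6C_1)$ on $W'$ for small $\varepsilon$. For large $C_0$ this forces $i\notin\alpha_k$ on $W'$. Thus $i$ may be added to $R$.

In the second case, $\operatorname{dist}(\ell_j,\mathcal S_J)\ge t/(3C_1)$. Consider the polyhedral cones

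$$\mathcal K_\alpha=\operatorname{cone}\{\sigma_i:i\in\alpha\}+\mathcal S_J.$$

Since $\ell_k\in\mathcal K_{\alpha_k}$, (13) gives $\operatorname{dist}(\ell_j,\mathcal K_{\alpha_k})\le C\varepsilon t$ for $k\in W'$. There are only finitely many possible families $\{\alpha_k:k\in W'\}$, so (5) holds for them with a common constant. For small $\varepsilon$, the intersection of the cones $\mathcal K_{\alpha_k}$, $k\in W'$, is therefore closer to $\ell_j$ than $\mathcal S_J$ is. It must contain a function $\pi\notin\mathcal S_J$.

We choose $\pi$, and its representation in each of the cones, once for each family. The constants below are then independent of $W'$. The representation in $\mathcal K_{\alpha_j}$ shows that $\pi(x^j)\le C$. The representation in $\mathcal K_{\alpha_k}$ and (3) show that

$$\pi(x^{k+1})\le\theta\pi(x^k)+C\tau^{k-j}\qquad(k,k+1\in W').$$

As $\theta<\tau$, we conclude that $\pi(x^k)\le C'\tau^{k-j}$ on $W'$. Since $\pi\notin\mathcal S_J$, its representation in $\mathcal K_{\alpha_j}$ has a positive coefficient at some $i\in\alpha_j\setminus J$. This index is not in $R$. All slacks are nonnegative, so $\sigma_i(x^k)\le K_1\tau^{k-j}$ on $W'$ for a suitable $K_1\ge K$. Thus $i$ may be added to $J$. ∎

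**Proof of Theorem 2.** (a) We prove the following claim by induction on $l=N-|R\cup J|$.

*A finite $(R,J)$-interval $W$ with constant $K$ can be divided into at most $C(\log(|W|+2))^l$ intervals, on each of which $\sum\|s^k-d\|\le C$ for some $d\in\mathcal D$. Here $C$ depends on $K$ but not on $W$.*

Part (a) is the case $R=J=\emptyset$. The bound on $\operatorname{var}(k)$ follows because the steps are bounded.

If $J$ is not consistent, then $|W|$ is bounded and the claim is clear. Otherwise apply Lemma 3, enlarging $C_0$ so that $C_0>\kappa\delta+\max\{|\phi|:\phi\in\Phi\}$. Divide $W$ into the intervals $W_+$, $W_0$ and $W_-$ on which $F_k>C_0$, $|F_k|\le C_0$ and $F_k<-C_0$ respectively.

The decrements inside $W_0$ add up to at most $2C_0$. So the square roots of those exceeding $\delta$ add up to at most $2C_0/\sqrt\delta$, and Lemma 2(a) covers the others. The step at the last index of $W_0$ is bounded. By Lemma 3(a), $\sum_{k\in W_0}\|s^k-d\|\le C$. If $l=0$, then $W_+$ and $W_-$ are empty by Lemma 3(c), and the claim is proved.

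Let $l>0$. Proceeding from left to right, cut each of $W_\pm$ into blocks $W_\pm\cap[j,\,j+\varepsilon|F_j|]$. By (7), all decrements inside $W_\pm$ exceed $\delta$. So the first elements $j<j'$ of two consecutive blocks satisfy

$$\varepsilon|F_j|<j'-j\le|W|,\qquad F_j-F_{j'}\ge\delta\varepsilon|F_j|.$$

Thus $|F_j|$ changes monotonically from block to block, by a factor of at least $1+\delta\varepsilon$. Except in the last block, it lies between $C_0$ and $|W|/\varepsilon$. Hence there are at most $C\log(|W|+2)$ blocks. By Lemma 3(c), the induction hypothesis applies to each block with the constant $K_1$. The claim follows.

(b) Let $x^k/\|x^k\|\to w$. By (13), $\ell_k/\|x^k\|\to\pi_w$. Choose $k_0$ so that each $\alpha_k$ with $k\ge k_0$ occurs infinitely often. Passing to the limit along these occurrences, we find that for $k\ge k_0$,

$$D_iw=0\ \ (i\in\alpha_k),\qquad\pi_w\in\operatorname{cone}\{\sigma_i:i\in\alpha_k\}.$$

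By (3), $\pi_w(x^{k+1})\le\theta\pi_w(x^k)$ for $k\ge k_0$. Write $\pi_w=\sum_{i\in J}\nu_i\sigma_i$ with all $\nu_i>0$, where $J\subset\alpha_{k_0}$ may be empty, and put $R=\{i:D_iw\ne0\}$. Then $\{k:k\ge k_0\}$ is an $(R,J)$-interval. Since it is infinite, $J$ is consistent.

We have $\sigma_i(x^k)=o(k)$ for $i\notin R$. Also $\operatorname{dist}(\ell_k,\mathcal S_J)=o(k)$, because $\pi_w\in\mathcal S_J$. So $F_k=o(k)$ by Lemma 3(b), which excludes the first alternative of Lemma 2(b). Hence $s^k-d$ tends to zero geometrically. Summation gives the expansion, and $d\ne0$ because $\|x^k\|\asymp k$.

(c) We use the norm $\|x\|_*=(\frac12x^TVx)^{1/2}$. The sequence $(x^k)^TAx^k=2\varphi(Ax^k)+2h_k$ has bounded increments, so $(x^k)^TAs^k=O(1)$. By (2) and (13),

$$(x^k)^TBs^k=\ell_k(x^k)-\ell_k(0)-c^Tx^k-(x^k)^TAx^k=-f(x^k)+O(1).$$

Since $B$ is symmetric, $V=2B-A$. Therefore

$$\|x^{k+1}\|_*^2-\|x^k\|_*^2=-2f(x^k)+O(1).$$

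For $k\ge1$, put $v^k=x^k/k$ and $U_k=-f(x^k)-k\|v^k\|_*^2$. As $\{v^k\}$ is bounded, the last relation becomes

$$\|v^{k+1}\|_*^2-\|v^k\|_*^2=\frac{2U_k+O(1)}{(k+1)^2}.\tag{16}$$

On the other hand, (4) gives

$$U_{k+1}-U_k\ge\|s^k\|_*^2+k\|v^k\|_*^2-(k+1)\|v^{k+1}\|_*^2=\frac k{k+1}\|s^k-v^k\|_*^2 .$$

Thus $\{U_k\}$ is nondecreasing. Summing (16) and changing the order of summation, we obtain

$$\sum_j\frac{U_{j+1}-U_j}{j+2}\le\sum_k\frac{U_k-U_1}{(k+1)^2}<\infty .$$

Hence $\sum\|s^k-v^k\|^2/k<\infty$. By (a), $\sum_{j<k}\operatorname{dist}(s^j,\mathcal D)^2=O((\log k)^N)$, so $\sum\operatorname{dist}(s^k,\mathcal D)^2/k<\infty$ as well. Consequently,

$$\sum_k\operatorname{dist}(v^k,\mathcal D)^2/k<\infty.\tag{17}$$

Now $\|v^{k+1}-v^k\|\le C/k$. If $\operatorname{dist}(v^j,\mathcal D)\ge2\varepsilon$, then $\operatorname{dist}(v^k,\mathcal D)\ge\varepsilon$ for $j\le k\le(1+\varepsilon/C)j$. These indices contribute at least $\varepsilon^2\log(1+\varepsilon/C)$ to (17), so this happens for only finitely many $j$. Thus $\operatorname{dist}(v^k,\mathcal D)\to0$. Since $\mathcal D$ is finite and $v^{k+1}-v^k\to0$, the sequence $\{v^k\}$ converges. Its limit is nonzero, and (c) follows. ∎

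## 5. SEQUENCES WITHOUT A LIMITING DIRECTION

We now show that the symmetry of $B$ cannot be omitted from Theorem 2(c), and that the exponent in Theorem 2(a) is correct up to a constant factor. In this section $m=0$ and $E=0$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

**Theorem 3.** For every integer $r\ge1$, there are a problem of order $N=6r-1$ whose matrix $A$ is symmetric and entrywise nonnegative, a fixed splitting with $B$ and $V$ positive definite, and an initial vector, such that the sequence generated is of type (II) and

$$\liminf_{k\to\infty}\ \operatorname{var}(k)/(\log k)^r>0.$$

By Theorem 2(b), these sequences have no limiting direction. Since $B$ is positive definite, every subproblem has exactly one solution. The turning is therefore not caused by a choice among solutions.

**Proof of Theorem 3.** Let $S$ be the cyclic shift of order 5, so that $Se_i=e_{i+1}$ with indices modulo 5. For $r=1$, take

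$$A_1=S^2+S^3,\qquad B_1=I-S-4S^2+5S^3+2S^4,\qquad c_1=-3\cdot\mathbf 1,\qquad x^0=16e_1 .$$

(In this proof, subscripts on the data refer to $r$.) Then $B_1+B_1^T=I+\mathbf 1\mathbf 1^T$ and $V_1=(I+S)^T(I+S)$. Both are positive definite, since $-1$ is not an eigenvalue of $S$.

Put $d_i=2e_{i+1}-e_i$. For $x=(x_1,x_2,0,0,0)^T$ we compute

$$c_1+A_1x+B_1d_1=(0,\ 0,\ x_1-1,\ x_1+x_2-16,\ x_2+5)^T.$$

So the step from $x$ is $d_1$ whenever $x_1\ge1$, $x_2\ge0$ and $x_1+x_2\ge16$. By cyclic symmetry, the iterates pass through $16e_1,32e_2,64e_3,\dots$. In *phase* $j=0,1,\dots$ they take $2^{j+4}$ steps equal to $d_{j+1}$. This proves the case $r=1$.

Suppose that $A_r,B_r,c_r$ and an initial vector $\bar\xi$ have been found for $r$. We use the first example as a clock which repeatedly restarts the $r$-th. The vectors $d_1,\dots,d_5$ are the columns of the nonsingular matrix $2S-I$. So there is a vector $a$ with $a^Td_1=1$ and $a^Td_i=0$ for $i=2,\dots,5$. Let $v=c_r+B_r\bar\xi$. For variables $(x,\zeta,\xi)$ with $x\in R^5$ and $\zeta$ scalar, define

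$$A=\begin{pmatrix}t^2A_1&0&0\\0&t&0\\0&0&A_r\end{pmatrix},\quad B=\begin{pmatrix}t^2B_1&0&0\\-ta^T&t&0\\(c_r-\beta\mathbf 1)a^T&-v&B_r\end{pmatrix},\quad c=\begin{pmatrix}t^2c_1\\0\\\beta\mathbf 1\end{pmatrix}.$$

The initial vector is $(16e_1,0,0)$. The number $\beta>1+\|v\|$ will be chosen below, independently of $t$. After a congruence by $\operatorname{diag}(t^{-1}I,t^{-1/2},I)$, the diagonal blocks of $B$ and $V$ are positive definite and independent of $t$, and the other blocks tend to zero as $t\to\infty$. So $B$ and $V$ are positive definite for large $t$.

The component $x$ moves as in the first example. Thus $\chi_k=a^T(x^{k+1}-x^k)$ equals 1 in the phases $j\equiv0\pmod5$, which we call *active*, and equals 0 in the others. The second row gives $\zeta^{k+1}=\chi_k$. With $\chi_{-1}=0$, the component $\xi$ therefore takes a step of the algorithm for $A_r,B_r$ with the linear term

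$$\beta\mathbf 1+\chi_k(c_r-\beta\mathbf 1)-(\chi_k-\chi_{k-1})v .$$

Suppose that $\xi=0$ at the start of an active phase of length $T$. At the first step the linear term is $-B_r\bar\xi$, and $\xi$ moves to $\bar\xi$. At the other $T-1$ steps it is $c_r$, and $\xi$ reproduces the $r$-th example.

We claim that for large $\beta$, the component $\xi$ returns to zero before the next active phase. Let $\psi(\xi)=\beta\mathbf 1^T\xi+\frac12\xi^TA_r\xi$, which is nonnegative on the orthant. Along the $r$-th example, $\xi^TA_r\xi$ is bounded by Theorem 1, because $\varphi=0$ when $m=0$. Hence $\psi\le C\beta T$ at the end of the active phase, with $C$ independent of $\beta$ and $T$.

Until the next active phase, the linear term is $\beta\mathbf 1+v$ or $\beta\mathbf 1$. By (4), a step $s$ reduces $\psi$ by at least $\frac12s^TV_rs-\|v\|\|s\|$. If the step ends at a nonzero point, then some component of $u$ in its subproblem vanishes. As $A_r\xi\ge0$, this requires $\|B_r\|\|s\|\ge\beta-\|v\|$. For large $\beta$, each such step reduces $\psi$ by at least $\beta^2/C'$, with $C'$ independent of $\beta$. Taking also $\beta>CC'$, we see that $\xi$ reaches zero within $T$ steps. It remains there until the next active phase, because the linear term is nonnegative. This proves the claim.

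The new sequence is unbounded and $A$ is copositive, so the type is (II). If $\operatorname{var}_r$ refers to the $r$-th example, then

$$\operatorname{var}(k)\ge\sum_{j\equiv0\ (\mathrm{mod}\ 5),\ \ 2^{j+5}\le k}\operatorname{var}_r(2^{j+4}-1).$$

For large $k$, the right side is at least a positive multiple of $(\log k)^{r+1}$. The order has increased by 6, and the induction is complete. ∎

Projected SOR itself can fail to have a limiting direction.

**Example.** Let $A=I-S+S^2+S^3-S^4$ be the Horn matrix, which is copositive [5], and let $c=-\mathbf 1$. Apply projected SOR with any $\omega\in(1,2)$. Thus $B$ is $I/\omega$ plus the strictly lower triangular part of $A$, and $V=(2/\omega-1)I$. Start at $x^0=t(e_1+e_2)$, with $t>0$ so large that $f(x^0)=-2t<\min\Phi$, where $\Phi$ is the set in the proof of Theorem 1. Types (I) and (III) are then excluded. We show that $x^k/\|x^k\|$ does not converge.

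Since $A(e_i+e_{i+1})=2e_{i+3}$, any two consecutive coordinate updates satisfy

$$u_i+u_{i+1}+(1-1/\omega)s_i-s_{i+1}/\omega=2x_{i+3}-2.\tag{18}$$

Here $x_{i+3}$ is the current value, and for $i=5$ the second update belongs to the next sweep.

If the direction converged, Theorem 2(b) would give $s^k\to d$ with $0\ne d\ge0$. For large $k$, we would have $u_i=0$ if $d_i>0$, and $x_i=0$ if $(Ad)_i>0$. In particular, $(Ad)_i=0$ whenever $d_i>0$. As $d^TAd=0$, two cyclically adjacent components of $d$ are positive. Moreover, $d_i,d_{i+1}>0$ implies $2d_{i+3}=(Ad)_i+(Ad)_{i+1}=0$. Since (18) is invariant under rotation, we may assume that the support of $d$ is $\{1,2,3\}$ or $\{1,2\}$.

In the first case, $d_2=d_1+d_3$, and eventually $x_4=x_5=0$. Relation (18) for $i=1,2$ gives

$$d_2=(\omega-1)d_1+2\omega,\qquad d_3=(\omega-1)d_2+2\omega.$$

Since $d_2>d_1$, we get $d_3>d_2$, which is impossible.

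In the second case, $d_1=d_2$, and eventually $x_4=0$. Relation (18) for $i=1$ gives $d_1>2\omega$. For $i=2$ it shows that eventually $x_5>0$, so that $u_5=0$. For $i=5$ it then gives $d_1\le2\omega$, again a contradiction.

## 6. SOME CONCLUDING REMARKS

We have classified the sequences generated under conditions (3.1)–(3.3) of [13] from a feasible start, with no hypothesis on the symmetric matrix $A$ or the vector $c$. Three questions remain.

The first concerns the best exponent in Theorem 2(a). For $N=6r-1$, our results place it between $r$ and $N$. The second concerns type (III), for which we have not determined when the growth factors or the directions converge. The third is whether the constant in the first estimate of (6) can be made independent of $q$, if $1+\|x^0\|$ is replaced by $\|q\|+\|x^0\|$.
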